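# Perception-Based Control Without Supervision: The Cost of an Uncalibrated Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for control from images usually rely on a second sensor, which labels the images and keeps the system stable while they are collected. We determine what it costs to do without it. We consider any controllable and observable linear system with an exponentially unstable mode, observed on a single infinite trajectory through an unknown sensor of distortion $\kappa$. For deterministic controllers, the logarithm of the optimal overshoot is $\kappa^{d+o(1)}$, where $d$ counts the unstable directions of the measurement space. For randomized controllers it is $(\log\kappa)^{1+o(1)}$ in every dimension. The randomized controller stores one image and uses only distances to it. It can then label its own images and asymptotically match a tracking controller with perfect perception, up to the size of the disturbance.

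## 1 Introduction

Dean and Recht (2020) proved an end-to-end guarantee for controlling a linear system through an unmodeled sensor such as a camera. They observed that perception errors on a very small set can cause instability, and they therefore sample the measurement space densely. Their training procedure uses resets and an auxiliary sensor, which supplies labels and closes a stabilizing loop. They left the removal of this supervision as an open direction.

For an unstable system the difficulty is circular. Collecting data requires a stabilizing controller, and stabilization requires perception. Each image taken before the loop is closed multiplies the uncertainty in the state by a constant. A dense sample has size exponential in the dimension, so collecting it causes a doubly exponential overshoot.

We show that no deterministic controller does substantially better, and that randomization removes an exponential. Our controller searches for a few places where the distance to one stored image is nearly affine in the position. It finds them with a nearly logarithmic number of images and stabilizes the system by visiting them at random offsets. Such places may contain undetected errors, so they work only for a limited time. That time suffices to find more reliable ones, and after finitely many repetitions no errors remain. The longer proofs are in Appendix A.

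### 1.1 Problem Setting

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad z_k=g(Cx_k),\qquad u_k=\pi_k(z_0,\dots,z_k),\tag{1}$$
with $x_k\in\mathbb R^n$, $|x_0|\le1$, and $|w_k|\le\sigma_w\le1$, where $|\cdot|$ is the Euclidean norm. The matrices are known, $(A,B)$ is controllable, $(A,C)$ is observable, and $C\in\mathbb R^{p\times n}$ has rank $p$. Policies are measurable.

The sensor $g:\mathbb R^p\to\mathbb R^q$ is unknown. For a known metric $\rho$ and a known *distortion* $\kappa\ge1$, it satisfies
$$|y-y'|\le\rho(g(y),g(y'))\le\kappa|y-y'|.\tag{2}$$
Up to the choice of norm and a rescaling of $\rho$, this is the model of Dean and Recht with $\kappa=L_gL_h$. We have no labels, no resets, and no initial stabilizing controller.

Let $\mathsf O_{\rm det}(\kappa)$ be the infimum of all $R$ for which a deterministic controller guarantees $\sup_k|x_k|\le R$ for every admissible $(g,x_0,w)$. Define $\mathsf O_\delta(\kappa)$ in the same way for randomized controllers, which must succeed with probability at least $1-\delta$ for every fixed $(g,x_0,w)$. In these definitions $q>p$ and $\rho$ is Euclidean. Our upper bounds hold for every metric, and our lower bounds hold with $w=0$.

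Let $E$ be the invariant subspace of $A$ for the eigenvalues of modulus greater than one. We assume $E\ne\{0\}$, so that $d=\dim(CE)\ge1$ by observability.

**Result 1 (Informal).** *For every such system and every fixed $\delta\in(0,\frac12]$, as $\kappa\to\infty$,*
$$\frac{\kappa^d}{\log\kappa}\lesssim\log\mathsf O_{\rm det}(\kappa)\lesssim\kappa^d,\qquad\quad \log\kappa\lesssim\log\mathsf O_\delta(\kappa)\le(\log\kappa)^{1+o(1)}.$$

Throughout, $c$ is a positive constant depending only on $(A,B,C)$, and $c_0$ is an absolute constant. Both may change between occurrences.

### 1.2 Related Work

Robust guarantees for perception-based control typically calibrate the perception error against state measurements (Dean et al., 2019, 2020; Dean and Recht, 2020; Leeman et al., 2026). The closest result without labels is that of Mhammedi et al. (2020). They handle unknown dynamics, but assume a stable system, Gaussian noise, repeated episodes, and a function class containing a decoder of the full state. Uncalibrated visual servoing estimates local linear models of a camera online (Hosoda and Asada, 1994). Under (2) alone, such a model need not be accurate at a prescribed location and scale.

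Data-rate theorems (Tatikonda and Mitter, 2004) and their extensions to nonlinear observations (Li et al., 2026) describe the information required from a known channel. The limits of feedback under nonparametric uncertainty have been studied mainly for unknown dynamics with observed state (Xie and Guo, 2000; Liu, 2026). Chen and Hazan (2021) show that unknown linear dynamics force a transient exponential in the dimension. We ask the corresponding question about an unknown sensor.

Our search builds on the approximate midpoint argument from quantitative differentiation (Bates et al., 1999; Li and Naor, 2012), and on the principle that a Lipschitz function is differentiable where its slope is maximal (Fitzpatrick, 1984). These give one affine approximation, with error measured against the Lipschitz constant. We need $p$ approximations at a common scale, with gradients that are independent at the resolution of their errors, and we must find them with few queries. For this we use optimal designs (Kiefer and Wolfowitz, 1960) and a determinant potential as in Awerbuch and Kleinberg (2008). The deterministic lower bound uses the one-sided local lemma argument of Peres and Schlag (2010). We prove the versions that we need.

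## 2 Calibration Without Labels

We first separate the linear dynamics from the perception problem. We then give a dense calibration method, which is the baseline, and a sparse one.

### 2.1 Reduction to Pointing

By controllability, we can place the measured position anywhere, up to an unknown drift.

**Lemma 1.** *After a change of units depending only on $(A,B,C)$, there are known $\tau,\nu\ge1$ and scalars $a_1,\dots,a_\nu$ with the following property. In each round $t\ge1$, a strategy may choose any $v_t\in\mathbb R^p$ from the images of earlier rounds, and it then observes $g(y_t)$, where $y_t=Cx_{t\tau}=v_t+s_t$. Here $v_0=0$, and the drift $s_t$ depends only on $(x_0,w)$ and satisfies*
$$|s_t|\le1\quad(t<\nu),\qquad\Big|s_t-\sum_{i=1}^\nu a_is_{t-i}\Big|\le\sigma_w\quad(t\ge\nu).\tag{3}$$
*Moreover:*

1. *For some $\gamma<1$, we have $|x_k|\le c(1+\max_{j\le t}\gamma^{t-j}|y_j|)$ whenever $(t-1)\tau\le k\le t\tau$.*
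2. *$s_t=s_t^u+s_t^c$, where $s_t^u\in CE$ satisfies (3) and $|s_t^c|\le c(1+t)^n$.*
3. *$\sum_ia_i\ne1$ unless $1$ is an eigenvalue of $A$.*

It therefore suffices to keep $y_t$ bounded. Given a prediction $\hat s_t$, to *aim at* $y$ means to choose $v_t=y-\hat s_t$. The position then differs from $y$ by the *pointing error* $s_t-\hat s_t$.

Fix an integer $b\ge8$. We group rounds into *cycles* of length $P=(2b-1)p\nu+\nu+1$. The last $\nu+1$ rounds of a cycle are *spare*, and in them we aim at $0$ unless stated otherwise.

Let $\Gamma\ge2$ bound the terms with index at most $2P$ of every real sequence that satisfies (3) with $\sigma_w=1$. Then $|s_t|\le\Gamma^t$. Also, suppose a signal obeys the recursion up to error $\alpha$, and $\nu$ consecutive terms in a cycle are known to within $\alpha$. Then running the recursion forward predicts the entire next cycle to within $\Gamma\alpha$. We call this *extrapolation*. Since the $a_i$ are scalars, it applies to $s_t$ and to every linear functional of $s_t$.

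### 2.2 Dense Sampling

The baseline photographs a net in open loop, at a scale so large that the drift is negligible. It then localizes by nearest neighbors.

**Proposition 1.** $\log\mathsf O_{\rm det}(\kappa)\le c\kappa^d$.

**Proof.** Take $b=8$ and $\alpha=1/(5\Gamma\kappa)$. For a subspace $U$ and $r\ge\Gamma$, choose an $\alpha r$-net of $\{y\in U:|y|\le r\}$ with at most $(3/\alpha)^{\dim U}$ points. A *$(U,r)$-map* stores, for each net point, an image taken within $\alpha r$ of it.

Suppose $s_t=s'_t+s''_t$, where $s'_t\in U$ satisfies (3) and $|s''_t|\le\alpha r$. Suppose also that we have such a map, and predictions $\hat s_t\in U$ with $|s'_t-\hat s_t|\le r$ throughout a cycle. Aim at $0$. Then $y_t$ is within $3\alpha r$ of the position of some stored image. By (2), the stored image nearest to $g(y_t)$ was taken within $3\kappa\alpha r$ of $y_t$. Adding its net point to $\hat s_t$ estimates $s'_t$ to within $5\kappa\alpha r=r/\Gamma$. Extrapolating from the first $\nu$ rounds restores the prediction bound for the next cycle.

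Build a $(CE,r)$-map in the first $N_1\le(3/\alpha)^d$ rounds, with $\hat s_t=0$. Use it with $s'=s^u$, so that pointing errors are at most $2r$. In the spare rounds of the next $N_2\le(3/\alpha)^p$ cycles, build an $(\mathbb R^p,2r/\alpha)$-map. Use the second map forever, with $s'=s$.

These steps are valid if $\alpha r\ge\Gamma^{N_1+P}$ and $\alpha r\ge|s^c_t|$ for all $t\le N_1+P(N_2+1)$. Both conditions hold for some $r$ with $\log r\le c\kappa^d$. All positions are $O(r/\alpha)$, and Lemma 1 gives the result. $\square$

### 2.3 Sparse Sampling

We now keep only the first image and use the scalar measurement $f(y)=\rho(g(y),z_0)$. Since $|y_0|\le1$,
$$|f(y)-f(y')|\le\kappa|y-y'|,\qquad f(y)-f(0)\ge|y|-2\kappa.\tag{4}$$
Theorems 1 and 2 use nothing else about the sensor. In particular, they do not require $g$ to be injective.

Fix $\varepsilon=10^{-4}p^{-5}\Gamma^{-1}$. Given an inner-product norm $\|\cdot\|$ and a radius $r$, a *ruler* with *defect* $\eta$ consists of a center $m$, a weight $\beta>0$, an offset $\phi$, and a vector $\ell$ such that
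$$|\beta f(m+u)-\phi-\ell^\top u|\le16\varepsilon r\tag{5}$$
on all but an $\eta$ fraction of the ball $\|u\|\le r$. A ruler measures one linear functional of the position. A *frame* consists of $p$ rulers with a common norm and radius, and weights at most $4\kappa$, such that for all $u$,
$$\frac{|u|}{\sqrt p}\le\|u\|,\qquad\frac12\max_i|\ell_i^\top u|\le\|u\|\le2p^{3/2}\max_i|\ell_i^\top u|.\tag{6}$$
The norm must be learned along with the rulers, because $f$ can be $\kappa$ times steeper in some directions than in others.

A *$\Delta$-accurate query* at $y$ returns $f(y+e)$ for an arbitrary $e$ with $|e|\le\Delta$. The following is our main calibration result.

**Theorem 1.** *Let $M=\lceil\varepsilon^{-c_0}\log2\kappa\rceil$ for a sufficiently large absolute constant $c_0$. For every integer $Q\ge64$ and every $\Delta\ge2$, there is a randomized procedure that makes at most $MQ$ $\Delta$-accurate queries, all at points with $|y|\le e^M\Delta$. With probability at least $1-Me^{-\sqrt Q}$, it returns a frame of defect $Q^{-1/2}$ such that*
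$$r\le e^M\Delta,\qquad|m_i|\le e^M\Delta,\qquad\|u\|\le\varepsilon r\ \text{ whenever }|u|\le\Delta.\tag{7}$$

The procedure tests whether $f$ is nearly affine around the midpoint of a chord. A failed test produces a shorter chord that is steeper by a fixed factor, and slopes are bounded in terms of $\kappa$. The main work is to prevent the $p$ searches from all converging to the same steep direction.

A sufficiently small defect gives a uniform bound.

**Lemma 2.** *If a frame has defect $\eta<(\varepsilon/(\sqrt p\,\kappa^2))^p$, then each of its rulers satisfies (5) on the entire ball, with $32$ in place of $16$.*

**Proof.** The residual in (5) is $6\sqrt p\,\kappa^2$-Lipschitz in $\|\cdot\|$. Shrink the ball toward any of its points by the factor $\alpha=\varepsilon/(\sqrt p\,\kappa^2)$. The image has relative volume $\alpha^p>\eta$, so it contains a point satisfying (5). That point is at distance at most $2\alpha r$, which changes the residual by at most $12\varepsilon r$. $\square$

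## 3 Closed-Loop Guarantees

Meeting the condition of Lemma 2 in open loop would cost at least as much as dense sampling. We show that it can instead be met under feedback, and then return to reference tracking.

### 3.1 Stabilization from One Stored Image

Given a frame, call a cycle *locked* if predictions fixed before the cycle satisfy $\|s_t-\hat s_t\|\le r/(2p)$ throughout it. By (6), the Euclidean pointing errors are then at most $r$.

**Lemma 3.** *Given a frame of defect $\eta$ satisfying (7), there is a strategy for the non-spare rounds with the following property. Conditionally on the past, a locked cycle is followed by a locked cycle with probability at least $1-p(8\nu\eta)^b$. Under the condition of Lemma 2, this probability is one.*

**Proof.** Assign $2b-1$ blocks of $\nu$ consecutive rounds to each ruler $i$. In these rounds aim at $m_i+\omega_t$, where the $\omega_t$ are independent and uniform on $\|\omega\|\le(1-\frac1{2p})r$. The position is then uniform on a subset of the ruler's ball with at least half its volume. Hence the reading
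$$\beta_if(y_t)-\phi_i-\ell_i^\top\omega_t+\ell_i^\top\hat s_t$$
is within $32\varepsilon r$ of $\ell_i^\top s_t$, except with probability at most $2\eta$. The exceptions are conditionally independent, because the drift and the predictions are fixed before the cycle. Thus $b$ or more of the blocks contain an exception with probability at most $\binom{2b-1}{b}(2\nu\eta)^b\le(8\nu\eta)^b$. Under the condition of Lemma 2 there are no exceptions.

By (6) and (7), $\ell_i^\top s_t$ obeys the recursion up to error $2\varepsilon r$. Extrapolate from each block to each round $t$ of the next cycle, and define $\ell_i^\top\hat s_t$ as the median over the blocks. These equations determine $\hat s_t$. If every ruler has a majority of blocks without exceptions, then $\|s_t-\hat s_t\|\le64p^{3/2}\Gamma\varepsilon r\le r/(2p)$. $\square$

A frame tested with $Q$ samples thus holds for about $Q^{b/2}$ cycles. This leaves time to test a new frame with $Q^2$ samples.

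**Theorem 2.** *For every integer $b\ge8$ and every $\delta\in(0,1)$, there is a randomized strategy that, with probability at least $1-\delta$, satisfies $\sup_t|y_t|\le Y$, where*
$$\log Y\le(bp\nu\Gamma)^{c_0}\,(\log2\kappa)^{1+4/b}\,\delta^{-4/b}.$$
*The number of open-loop rounds satisfies the same bound as $\log Y$. Consequently, $\mathsf O_\delta(\kappa)\le cY$.*

**Proof.** Set
$$Q_0=\big\lceil(8\nu b)^4(8pM/\delta)^{4/b}\big\rceil,\qquad Q_{j+1}=Q_j^2,\qquad\Delta_0=\Gamma^{MQ_0+P},\qquad\Delta_{j+1}=e^M\Delta_j.$$
Let $S$ be the first index for which $Q_S^{-1/2}$ meets the condition of Lemma 2. Then $S\le c_0\log M$.

With predictions $\hat s_t=0$, pointing errors are at most $\Delta_0$ for the first $MQ_0+P$ rounds. Run Theorem 1 with $(Q_0,\Delta_0)$ to obtain frame $0$. By (7), the first cycle after the search is locked.

In stage $j<S$, run Lemma 3 with frame $j$ for $MQ_{j+1}$ cycles. While the cycles are locked, pointing errors are at most $\Delta_{j+1}$. Use one spare round per cycle to run Theorem 1 with $(Q_{j+1},\Delta_{j+1})$, which gives frame $j+1$. By (7), the last predictions of stage $j$ lock the first cycle for the new frame. Frame $S$ is used forever, and it never loses the lock.

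Since $b\ge8$ and $e^{-\sqrt Q}\le b^bQ^{-b/2}$, the probability that any step fails is at most
$$\sum_{j\ge0}\Big(Me^{-\sqrt{Q_j}}+MQ_j^2\,p(8\nu)^bQ_j^{-b/2}\Big)\le4pM(8\nu b)^bQ_0^{-b/4}\le\delta.$$
Otherwise, all positions and pointing errors are at most $Y=2\sqrt p\,e^{(S+1)M}\Delta_0$. Since $\log M\le Q_0$ and $P\le MQ_0$, we have $\log Y\le c_0MQ_0\log\Gamma$. Substituting the values of $M$ and $Q_0$ gives the bound. $\square$

### 3.2 Recovering Certainty Equivalence

Once it is stabilized, the system can label its own images. Let $\mathbf K$ be a finite-dimensional linear time-invariant tracking controller that internally stabilizes the plant when given $Cx_k$. Let $(x^\star,u^\star)$ be its trajectory under perfect perception, for a reference bounded by $r_{\max}$.

**Corollary 1.** *Suppose that $1$ is not an eigenvalue of $A$, or that $Cx_0$ is known. For every $\varepsilon_h\in(0,1]$, there is a randomized controller that after finitely many steps runs $\mathbf K$ on a learned perception map $\widehat h$. With probability at least $1-2\delta$, it satisfies*
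$$\sup_k|x_k|\le c(Y+r_{\max}),\qquad\limsup_{k\to\infty}\big(|x_k-x_k^\star|+|u_k-u_k^\star|\big)\le c(\varepsilon_h+\sigma_w).$$
*Here $c$ also depends on $\mathbf K$, but not on $\kappa$.*

The hypothesis fixes the origin. If $A\bar x=\bar x$, then shifting $x_0$ by $\bar x$ and replacing $g$ by $g(\cdot-C\bar x)$ leaves all images unchanged.

## 4 Lower Bounds

We now show that the exponents in Proposition 1 and Theorem 2 are optimal for every system. Let $A_E$ be the restriction of $A$ to $E$, and let $\omega$ be uniform on the unit ball of $E$. Choose $\lambda>1$ and $\Lambda\ge2$ such that $\|C\|_{\rm op}\le\Lambda$, $\lambda/(\lambda-1)\le\Lambda$, and
$$\|A_E^{-j}\|_{\rm op}\le\Lambda\lambda^{-2j},\qquad\mathbb P\big(|C(I-A_E^{-j})\omega-y|\le\alpha\big)\le(\Lambda\alpha)^d\tag{8}$$
for all $j\ge1$, $y\in\mathbb R^p$, and $\alpha>0$. Such constants exist because the matrices $I-A_E^{-j}$ have uniformly bounded inverses, $C$ has rank $d$ on $E$, and the $d$-dimensional projections of $\omega$ have bounded densities.

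**Theorem 3.** *The following hold even when $w=0$ and $q=p+1$.*

*(a) For $\kappa\ge48\Lambda^7$,*
$$\log\mathsf O_{\rm det}(\kappa)\ge\frac1{8\Lambda^2\log\kappa}\Big(\frac{\kappa}{48\Lambda^7}\Big)^d-\log\kappa-1.$$

*(b) For $\delta\le\frac12$ and all sufficiently large $\kappa$, we have $\mathsf O_\delta(\kappa)\ge\kappa^{1/8}/c$.*

Together with Proposition 1, and Theorem 2 for arbitrarily large $b$, this proves Result 1. The bounds also separate the two kinds of controller as the dimension grows.

**Example 1.** Let $A=2^{1/p}I$ and $B=C=I$ on $\mathbb R^p$, so that volumes double at each step. We may take $\tau=\nu=1$, $x_t=y_t$, $b=8$, $\Gamma=O(p)$, $\lambda=2^{1/(2p)}$, and $\Lambda=4p$. For $\kappa=96(4p)^7$ and large $p$,
$$\mathsf O_{\rm det}(\kappa)\ge\exp\big(2^p/\mathrm{poly}(p)\big),\qquad\mathsf O_{0.01}(\kappa)\le\exp\big(\mathrm{poly}(p)\big).$$

## 5 Conclusion and Future Work

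An unstable linear system can be controlled through an unknown bi-Lipschitz sensor with no supervision, and we have determined the growth exponent of the cost. Dense sampling is essentially optimal among deterministic methods. With randomization, nearly logarithmically many images suffice to close the loop, and the work of obtaining uniform accuracy can be done afterwards under feedback.

Our bounds on the logarithm of the overshoot leave factors of $\log\kappa$ in the deterministic case and $(\log\kappa)^{o(1)}$ in the randomized case. In particular, we do not know whether $\mathsf O_\delta(\kappa)$ is polynomial in $\kappa$. The constants are far from practical, and we have not optimized the waiting time in Corollary 1. Noisy images, input constraints, and unknown dynamics are natural next steps.

## A Technical Results

### A.1 The Reduction

**Proof of Lemma 1.** Choose $\tau$ so that $[B,\dots,A^{\tau-1}B]$ has rank $n$ and the $\tau$-th power map is injective on $\mathrm{spec}(A)\cup\{1\}$. Every sufficiently large prime qualifies. Put $F=A^\tau$. Its eigenvectors for nonzero eigenvalues are eigenvectors of $A$, so $(F,C)$ is detectable. Choose $L$ with $F-LC$ stable. Define the $a_i$ by the minimal polynomial relation $F^\nu=\sum_ia_iF^{\nu-i}$. This gives item 3.

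Write $x_{t\tau}=\bar x_t+\xi_t$, where $\bar x_t$ is the response to the inputs alone. Then $\xi_0=x_0$ and $\xi_{t+1}=F\xi_t+w'_t$ with $|w'_t|\le c\sigma_w$. The drift $s_t=C\xi_t$ satisfies (3) up to a constant factor. So does $s_t^u$, defined by applying $C$ to the spectral projection of $\xi_t$ onto $E$. The remaining part grows at most like $(1+t)^n$. Rescaling the state and the metric together removes the constant factor and preserves (2). This gives (3) and item 2.

Run the observer $\hat\xi_{t+1}=F\hat\xi_t-L(v_t+C\hat\xi_t)$ from $\hat\xi_0=0$. Between rounds $t-1$ and $t$, use the minimum-norm inputs that achieve
$$\bar x_t=-\hat\xi_t+C^\dagger(v_t+C\hat\xi_t).$$
Then $C\bar x_t=v_t$. The error $e_t=\xi_t-\hat\xi_t$ satisfies
$$e_{t+1}=(F-LC)e_t+Ly_t+w'_t,\qquad x_{t\tau}=e_t+C^\dagger(y_t-Ce_t),$$
which gives item 1 at multiples of $\tau$. The inputs are linear in $\bar x_t-F\bar x_{t-1}=x_{t\tau}-Fx_{(t-1)\tau}-w'_{t-1}$, so the bound extends to the intermediate times. $\square$

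### A.2 Finding a Frame

Let $\mathcal L\subset\mathbb R^p$ be finite and contain the standard basis. Let $\Sigma=\sum_{\ell\in\mathcal L}\pi_\ell\,\ell\ell^\top$ have maximal determinant subject to $\pi_\ell\ge0$ and $\sum\pi_\ell=p$. Define $\|u\|^2=u^\top\Sigma u$ and $\|\ell\|_*^2=\ell^\top\Sigma^{-1}\ell$.

**Lemma 4.**

*(a) $\max_{\ell\in\mathcal L}|\ell^\top u|\le\|u\|\le\sqrt p\,\max_{\ell\in\mathcal L}|\ell^\top u|$ for all $u$.*

*(b) There are $\ell_1,\dots,\ell_p\in\mathcal L$ with $\|\ell_i\|_*=1$ and $\|u\|\le p^{3/2}\max_i|\ell_i^\top u|$ for all $u$.*

*(c) Adding a vector with $\|\ell\|_*\ge1+\vartheta>1$ multiplies $\det\Sigma$ by at least $1+\vartheta^2/4$.*

**Proof.** By first-order optimality, $\|\ell\|_*$ takes its maximum over $\mathcal L$ at every point of the support of $\pi$. Since $\sum\pi_\ell\|\ell\|_*^2=p$, this maximum is one. Together with $\|u\|^2=\sum\pi_\ell(\ell^\top u)^2$, this proves (a).

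For (b), choose $p$ support vectors with maximal absolute determinant. By Cramer's rule, every support vector is a combination of them with coefficients in $[-1,1]$. Hence $\|u\|\le\sqrt p\sum_i|\ell_i^\top u|$.

For (c), put $s=\|\ell\|_*$ and $\alpha=(s^2-1)/(2s^2)$. The matrix $(1-\alpha/p)\Sigma+\alpha\ell\ell^\top$ is feasible. Its determinant exceeds $\det\Sigma$ by a factor of at least $(1-\alpha)(1+\alpha s^2)=1+(s-1/s)^2/4$. $\square$

By (a), $\|u\|\ge|u|/\sqrt p$. Also, any enlargement of $\mathcal L$ decreases the norm by a factor of at most $\sqrt p$.

**Proof of Theorem 1.** Put $\eta=Q^{-1/2}\le\frac18$ and $\zeta=\kappa\Delta$. Write $\tilde f$ for recorded answers, so that $|\tilde f-f|\le\zeta$. For a large absolute constant $c_1$, define
$$\theta=\frac1{6p^{3/2}},\quad W=\frac{c_1p^2}{\theta^4\varepsilon^2},\quad\mu=\frac1{2W},\quad G=\lceil1/\mu\rceil,\quad J_\star=\lfloor2W\log2\kappa\rfloor+1.$$
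The *levels* $j=0,\dots,J_\star$ have radii given by
$$r_{j+1}=\frac{\varepsilon r_j}{2p^{3/2}},\qquad r_{J_\star}=\frac{\kappa^2\zeta}{\varepsilon^3}.$$
We stop the procedure if it would pass level $J_\star$ or exceed its query budget. Every weight used at level $j$ will be at most $e^{\mu j}\le4\kappa$. Thus
$$\beta\zeta\le\varepsilon^2r_j,\qquad68p^{3/2}\varepsilon\le\theta^2.\tag{9}$$

The procedure maintains a library $\mathcal L$ and uses the corresponding norm from Lemma 4. Initially $\mathcal L$ is the standard basis, assigned level $0$ and weight $1$. Each later entry is the vector of a ruler found at some level $j$. This ruler has radius $\varepsilon r_j$ in the norm that was in force when it was tested. We first describe three operations.

*Bisection.* A *chord* $(y^-,y^+)$ is at level $j$ if its length $D=\|y^+-y^-\|$ lies in $[r_j,2r_j)$. Given a weight $\beta$ and a *tilt* $\ell_0$, its *slope* is
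$$L=\frac{\Phi(y^+)-\Phi(y^-)}{D},\qquad\Phi(y)=\beta\tilde f(y)+\ell_0^\top y.$$
Querying the midpoint and keeping the half with the larger increment of $\tilde f$ preserves the direction and does not decrease the slope. In this way, any chord of length at least $r_j$ can be brought to level $j$.

*Testing.* Consider a chord at level $j$ with slope $L\ge1$, midpoint $m$, and unit direction $e$. Draw $Q$ points $u$ uniformly from $\|u\|\le\varepsilon r_j$. The test passes if all of them satisfy
$$\Big|\Phi(m+u)-\tfrac12\big(\Phi(y^-)+\Phi(y^+)\big)-Le^\top\Sigma u\Big|\le3\varepsilon^2Lr_j.\tag{10}$$
Suppose the expression inside the absolute value exceeds the bound. We have
$$\|m+u-y^-\|\le\frac D2+e^\top\Sigma u+\frac{\|u\|^2}D\le\frac D2+e^\top\Sigma u+\varepsilon^2r_j.$$
Hence $\Phi(m+u)-\Phi(y^-)>L\|m+u-y^-\|+2\varepsilon^2Lr_j$. The chord $(y^-,m+u)$ has length between $r_{j+1}$ and $2r_j$, so its slope is at least $(1+\varepsilon^2)L$. A violation of the opposite sign gives the same conclusion for $(m+u,y^+)$. After a failed test, we replace the chord by this steeper one.

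After a passed test, put
$$\ell=L\Sigma e-\ell_0,\qquad\phi=\tfrac\beta2\big(\tilde f(y^-)+\tilde f(y^+)\big).$$
By (9), any $u$ with $|\beta f(m+u)-\phi-\ell^\top u|>4\varepsilon^2Lr_j$ violates (10), whatever the query error. Call a pass *erroneous* if such points fill more than an $\eta$ fraction of the ball. An erroneous pass has conditional probability at most $(1-\eta)^Q\le e^{-\sqrt Q}$. Any other pass gives a ruler if $L\le4$. For arbitrary $L$, it gives a ruler after $(\beta,\phi,\ell)$ is multiplied by $2/L$.

*Extraction.* Let $\ell\in\mathcal L$ have level $j$, weight $\beta$, and $\|\ell\|_*=1$. Put $e=\Sigma^{-1}\ell$, so that $\|e\|=\ell^\top e=1$. We produce a chord of length $r_{j+1}$ in direction $e$ whose untilted slope for the weight $\beta$ is at least $1-\theta^2$.

For an initial entry we have $|e|\ge1$, so the chord $(0,r_1e)$ works by (4) and (9). Otherwise, let $m$ and $\|\cdot\|'$ be the ruler's center and norm. Then $\|r_{j+1}e\|'\le\sqrt p\,r_{j+1}=\varepsilon r_j/(2p)$. Draw $u$ uniformly from $\|u\|'\le(1-\frac1{2p})\varepsilon r_j$. With probability at least $1-4\eta\ge\frac12$, both $u$ and $u+r_{j+1}e$ satisfy (5). In that case,
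$$\beta\big(\tilde f(m+u+r_{j+1}e)-\tilde f(m+u)\big)\ge r_{j+1}-34\varepsilon^2r_j\ge(1-\theta^2)r_{j+1}.$$
We make $Q$ attempts and keep one with the required slope. The extraction is *erroneous* if there is none, which has probability at most $2^{-Q}\le e^{-\sqrt Q}$. In that case we stop.

*The procedure.* Let $J$ be the deepest level reached so far, initially $0$. Each iteration selects $\ell_1,\dots,\ell_p$ as in Lemma 4(b), with levels $j_1,\dots,j_p$. It uses one weight $\beta$ throughout and proceeds as follows.

1. **Refresh.** If $j_i+G\le J$ for some $i$, extract a chord from $\ell_i$ and bisect it to level $j=j_i+G$. Set $\beta=e^{\mu j}$. The untilted slope is at least $e^{\mu G}(1-\theta^2)>2$. Go to step 3.

2. **Compare.** Otherwise, extract a chord from each $\ell_i$ and bisect all of them to level $j=J+1$. Set $\beta=e^{\mu j}$ and give chord $i$ the tilt $\ell_i$. Its slope is then $L_i\ge2-\theta^2$. Repeat the following.
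   - If some $L_i>4$, take that chord, whose untilted slope exceeds $3$, to step 3.
   - Otherwise, test all the chords. If any fail, replace those chords and bisect all $p$ to the next level.
   - If all pass, let $\ell'_i$ be the resulting vectors. If some $\|\ell'_i\|_*>1+\theta^2$, add that ruler to the library and end the iteration. If not, output the $p$ rulers and stop.

3. **Absorb.** Use no tilt. While the chord has slope $L>2$ in the current norm, test it. If it fails, replace it. If it passes, add the ruler rescaled by $2/L$ to the library and update the norm. In both cases, bisect the chord to the next level. When $L\le2$, end the iteration.

Until the last paragraph of the proof, we consider the run before any erroneous test or extraction.

*The output is a frame.* At the output, $\|\ell'_i+\ell_i\|_*=L_i\ge2-\theta^2$. The parallelogram law gives
$$\|\ell'_i-\ell_i\|_*^2\le2(1+\theta^2)^2+2-(2-\theta^2)^2\le9\theta^2.$$
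By Lemma 4(b),
$$\max_i|\ell_i'^\top u|\ge(p^{-3/2}-3\theta)\|u\|=\frac{\|u\|}{2p^{3/2}}.$$
Since also $\|\ell'_i\|_*\le2$, condition (6) holds.

*The number of additions.* Let $H$ be the largest Euclidean length in the library. We claim that $H\le2\kappa e^{\mu J}$ at all times.

Consider a new ruler with vector $\ell$, weight $\beta$, and radius $r$. As in the extraction step, every $u$ with $\|u\|=r/(2p)$ is the difference of two points satisfying (5). By (4) and Lemma 4(a),
$$|\ell^\top u|\le\beta\kappa|u|+64p\varepsilon\|u\|\le(\beta\kappa+64p^{3/2}\varepsilon H)|u|.$$
Thus $|\ell|\le\kappa e^{\mu J}+H/2$, and the claim follows by induction.

The determinant of $\Sigma$ starts at one and is at most $(\operatorname{tr}\Sigma/p)^p\le H^{2p}$. Every added vector has dual norm at least $1+\theta^2$. By Lemma 4(c), the number $N$ of additions so far satisfies
$$N\le16p\,\theta^{-4}(\log2\kappa+\mu J).\tag{11}$$

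*The number of levels.* Let $I$ count the iterations begun plus the descents to a next level within the loops of steps 2 and 3. Step 1 does not increase $J$, so $J\le I$.

Failures and bisections never reduce a slope, so step 3 can end only after an addition. Hence at most $N+1$ iterations have begun. In step 2, a chord can fail at most $3\varepsilon^{-2}$ times before its slope exceeds $4$. This step therefore makes at most $3p\varepsilon^{-2}$ descents per iteration.

In step 3, each added vector has dual norm $2$. By Lemma 4(a), the addition increases lengths by a factor of at most $2\sqrt p$. After $n_1$ passes and $n_2$ failures, the slope is thus at least
$$2(1+\varepsilon^2)^{n_2}(2\sqrt p)^{-n_1}.$$
A completed execution of step 3 has slope at most $2$, so $n_2\le2\varepsilon^{-2}n_1\log(2\sqrt p)$. At most one execution is unfinished. Its slope is at most $2\sqrt p\,\kappa e^{\mu J}$ by (4) and (9), so it satisfies
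$$n_2\le2\varepsilon^{-2}\big((n_1+1)\log(2\sqrt p)+\log\kappa+\mu J\big).$$
The values of $n_1$ sum to at most $N$. Adding these bounds and using (11), we find for sufficiently large $c_1$ that
$$I\le c_0p\,\varepsilon^{-2}(N+\log2\kappa+\mu J)\le W(\log2\kappa+\mu J)\le W\log2\kappa+I/2.$$
Hence $J\le I\le2W\log2\kappa<J_\star$ at all times. The procedure therefore reaches an output before the last level.

*Queries, size, and probability.* Each unit of $I$ accounts for at most $2p$ tests and extractions, each using at most $2Q$ queries. It also accounts for at most $c_0pG\log(1/\varepsilon)$ bisections. Since $p$ and $1/\theta$ are at most $1/\varepsilon$, the total number of queries is at most $MQ$.

A chord at level $j+1\ge2$ lies in the convex hull of a chord at level $j$ and its test ball. Every query therefore has Euclidean norm at most
$$\sqrt p\Big(r_1+\varepsilon\sum_{j\ge1}r_j\Big)\le r_0\le e^M\Delta.$$
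The same bound holds for the centers and the output radius $r$. If $|u|\le\Delta$, then
$$\|u\|\le\sqrt p\,H\Delta\le8\sqrt p\,\kappa^2\Delta\le\varepsilon^2r_{J_\star}\le\varepsilon r.$$
This proves (7).

Finally, at most $M$ tests and extractions occur up to the output or the first error. A union bound gives the stated probability. $\square$

### A.3 Labeling Images

**Proof of Corollary 1.** Run the strategy of Theorem 2 until its final frame is in use, and condition on its success. From then on, pointing errors are at most $Y$, whatever we do in the spare rounds.

Let $R=c'(Y+r_{\max})$, where $c'\ge1$ is fixed below. In the $\nu+1$ spare rounds of each cycle, aim at independent uniform points of the ball of radius $3R$. Conditionally on the past, each position has density bounded below on the ball of radius $2R$.

Accept a cycle if its first $\nu$ spare images are within $\rho$-distance $\varepsilon_h$ of $z_0$. By (2), their positions are then within $\varepsilon_h$ of $y_0$. Label the last spare image $g(y_t)$ by $\hat y=v_t-\sum_ia_iv_{t-i}$. With $\bar a=\sum_ia_i$, equation (3) gives
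$$y_t-\hat y=\sum_ia_iy_{t-i}+O(\sigma_w)=\bar ay_0+O(\varepsilon_h+\sigma_w).$$

Cover the ball $|y|\le R$ by finitely many balls of radius $\varepsilon_h/(2\kappa)$ centered in it. For each small ball, the conditional probability that a cycle is accepted and ends there has a known positive lower bound. After a predetermined number of cycles, every small ball therefore contains a labeled position, with probability at least $1-\delta$.

Let $\widehat h_0$ return the label of the nearest labeled image. By (2),
$$\widehat h_0(g(y))=y-\bar ay_0+O(\varepsilon_h+\sigma_w)\qquad\text{for }|y|\le R.$$
Either $y_0$ is known, or $\bar a\ne1$ and $\widehat h_0(z_0)/(1-\bar a)$ estimates it to the same order. Correcting the offset gives a map $\widehat h$ with uniform error $c(\varepsilon_h+\sigma_w)$ on $|y|\le R$.

Now aim at $0$ in the spare rounds. By Lemma 1, after a predetermined time the state is at most $cY$, with $c$ independent of $c'$. Start $\mathbf K$ from zero internal state and give it $\widehat h(z_k)$. The closed loop is an exponentially stable linear system, driven by the reference, the disturbance, and the perception error. For sufficiently large $c'$, induction on time gives $|Cx_k|\le R$ forever. The difference from $(x^\star,u^\star)$ is a decaying transient plus the response to the perception error, which proves the claim. $\square$

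### A.4 Lower Bounds

Both lower bounds use the following family of sensors.

**Lemma 5.** *Let $\chi:\mathbb R^p\to\mathbb R$ be $K_1$-Lipschitz and $\psi:\mathbb R\to\mathbb R^p$ be $K_2$-Lipschitz, with $K_1,K_2\ge1$. Then*
$$g(y)=2K_2\big(y-\psi(\chi(y)),\ \chi(y)\big)$$
*satisfies (2) for the Euclidean metric, with $\kappa=6K_1K_2^2$.*

**Proof.** Before scaling, the map is $3K_1K_2$-Lipschitz. Its left inverse $(y',\alpha)\mapsto y'+\psi(\alpha)$ is $2K_2$-Lipschitz. $\square$

We now work directly with (1), taking $w=0$ and $x_0\in E$. Write $y_k=Cx_k=\bar y_k+CA^kx_0$, where $\bar y_k$ is the response to the inputs.

**Proof of Theorem 3(a).** Put
$$K=\frac{\kappa}{24\Lambda^4},\qquad H=\Big\lceil\frac{\log(2\Lambda K)}{\log\lambda}\Big\rceil,\qquad N=\Big\lfloor\frac1{4H}\Big(\frac K{2\Lambda^3}\Big)^d\Big\rfloor.$$
Since $\log\lambda\ge1/\Lambda$, we have $H\le2\Lambda\log\kappa$. It suffices to prove $\mathsf O_{\rm det}(\kappa)\ge\lambda^N/\kappa$, and we may assume $N\ge1$.

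Fix a deterministic controller. We give it synthetic images that reveal its position at time $k$ with an error of order $\lambda^k$. We then find a sensor that produces these images.

Let $\omega_0,\omega_1,\dots$ be independent and uniform on the unit ball of $E$. Set
$$x_0=\Lambda^{-2}\sum_{j\ge0}\lambda^jA_E^{-j}\omega_j,$$
and let $\xi_k$ be the partial sum over $j<k$. By (8), $|x_0|\le1$ and
$$|CA^l(x_0-\xi_k)|\le\Lambda\lambda^{2l-k}\qquad(l\le k).\tag{12}$$
Give the controller the images
$$z_k=4\Lambda^2\big(\bar y_k+CA^k\xi_k,\ \lambda^k\big).$$
By induction, $\bar y_k$ and $z_k$ depend only on the $\omega_j$ with $j<k$.

For $1\le k\le N$, let $\mathcal B_k$ be the event that
$$\big|\bar y_k-\bar y_l+C(A^k-A^l)\xi_{k+H}\big|\le2\lambda^k/K\qquad\text{for some }l<k.$$
This event depends only on the $\omega_j$ with $j<k+H$. The vector $\omega_k$ enters the expression only through the term $\Lambda^{-2}\lambda^kC(I-A_E^{l-k})\omega_k$. By (8),
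$$\mathbb P(\mathcal B_k\mid\omega_j,\ j\ne k)\le N(2\Lambda^3/K)^d\le\alpha:=\frac1{4H}.$$

Let $\mathcal G_k$ be the event that none of $\mathcal B_1,\dots,\mathcal B_k$ occurs. For $k\le0$ it is the sure event. We claim that $\mathbb P(\mathcal G_k)\ge(1-2\alpha)\mathbb P(\mathcal G_{k-1})$. The event $\mathcal G_{k-H}$ does not depend on $\omega_k$, so by induction,
$$\mathbb P(\mathcal B_k\cap\mathcal G_{k-1})\le\alpha\,\mathbb P(\mathcal G_{k-H})\le\alpha(1-2\alpha)^{-(H-1)}\mathbb P(\mathcal G_{k-1})\le2\alpha\,\mathbb P(\mathcal G_{k-1}).$$
This proves the claim, and so $\mathcal G_N$ is nonempty. Fix an outcome in it. By (12) and the choice of $H$,
$$|y_k-y_l|\ge\lambda^k/K\qquad(0\le l<k\le N).\tag{13}$$

Define $\chi(y)=\min_{0\le k\le N}(\lambda^k+K|y-y_k|)$. This function is $K$-Lipschitz, and (13) gives $\chi(y_k)=\lambda^k$. Let $\psi$ interpolate the values $\psi(\lambda^k)=CA^k(x_0-\xi_k)$ linearly, and be constant outside $[1,\lambda^N]$. By (12), $\psi$ is $2\Lambda^2$-Lipschitz.

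The sensor of Lemma 5 then has distortion $24\Lambda^4K=\kappa$ and satisfies $g(y_k)=z_k$ for all $k\le N$. Since the controller is deterministic, its true trajectory under this fixed $(g,x_0)$ is the one just constructed. Applying (13) with $k=N$ and $l=0$ gives
$$\max(|x_0|,|x_N|)\ge\frac{\lambda^N}{2\Lambda K}\ge\frac{\lambda^N}{\kappa}.\qquad\square$$

**Proof of Theorem 3(b).** Let $K=\lfloor(\kappa/(6p))^{1/8}\rfloor$ and $N=\lceil\log K/\log\lambda\rceil$. Draw $x_0$ uniformly from the unit ball of $E$, and fix a unit vector $e\in CE$. By (8) and the uniform invertibility of $I-A_E^{-j}$, the variables
$$e^\top CA^kx_0\qquad\text{and}\qquad e^\top C(A^k-A^l)x_0\quad(l<k)$$
have densities at most $c\lambda^{-2k}$.

Cut $\mathbb R$ into intervals of length $1/K$, and call the last $K^{-3}$ of each interval its *margin*. Let $\chi$ be a function of $e^\top y$. On each interval outside its margin, $\chi$ equals an independent uniform element of $\{1,\dots,K\}$. Across the margins it interpolates linearly. Let $\psi(1),\dots,\psi(K)$ be independent and uniform on $[0,K^2]^p$, interpolated linearly and extended by constants. Lemma 5 with $K_1=K^4$ and $K_2=\sqrt p\,K^2$ gives a random sensor of distortion at most $\kappa$.

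Compare the true run with a *blind run*. There the controller receives independent images $2K_2(-U,i)$, with $U$ uniform on $[0,K^2]^p$ and $i$ independently uniform on $\{1,\dots,K\}$. In the blind run, the $\bar y_k$ are independent of $x_0$.

Reveal the values of $\chi$ and $\psi$ only as they are needed. Suppose that $|y_k|\le K$ and that $e^\top y_k$ lies in an unvisited interval, outside its margin. Then $\chi(y_k)$ is a fresh uniform index. If this index is new, then $y_k-\psi(\chi(y_k))$ is within total variation distance $p/K$ of $-U$.

We can thus couple the two runs so that, while $|y_k|\le K$, they separate only through a visit to a margin, a repeated interval, a repeated index, or this total variation error. The margins within $[-K,K]$ have total length $O(1/K)$. Evaluating these events in the blind run with the density bounds above, we find that their total probability through time $N$ is at most $cN^2/K$. In the blind run we also have $\mathbb P(|y_N|\le K)\le cK\lambda^{-2N}\le c/K$. Therefore, in the true run,
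$$\mathbb P\Big(\max_{k\le N}|y_k|\le K\Big)\le\frac{cN^2}{K}<\frac12$$
for large $\kappa$. By averaging, this inequality holds for some fixed $(g,x_0)$. Hence $\mathsf O_\delta(\kappa)\ge K/\Lambda$. $\square$
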